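# Tight Sublevel-Set Thresholds for Heavy-Tailed Polyak–Łojasiewicz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low dimension, the noise term in the complexity of smooth Polyak–Łojasiewicz (PL) optimization can be freed of the condition number $\kappa$, but the known methods query points far worse than their current iterate. We determine how much worse these points have to be. Let the noise have a finite $\alpha$-moment, put $p=\alpha/(\alpha-1)$, and suppose that the moment bound holds, or that queries are allowed, only where $f-f^\star\le H\epsilon$. In the **plane** we prove bounds that match up to logarithms: the noise term is multiplied by $1+(\kappa/H^{2p+1})^{1/(2p+2)}$, which is of order $\kappa^{1/6}$ for finite variance and constant $H$. Up to logarithms, the **smallest** $H$ that permits a $\kappa$-free noise term is $1$ for $d=1$, $\kappa^{1/(2p+1)}$ for $d=2$, and $\kappa$ for $3\le d\le p+1$.

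## 1 Introduction

An $L$-smooth function satisfying the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ can be minimized globally without convexity (Polyak, 1963; Karimi et al., 2016). Suppose that its stochastic gradients have centered $\alpha$-moment at most $\sigma^\alpha$, where $1<\alpha\le2$, and write
$$p=\frac{\alpha}{\alpha-1},\qquad Q_\epsilon=\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{p/2},\qquad \kappa=\frac L\mu .$$
Ou and Wang (2026) showed that the noise cost of reaching accuracy $\epsilon$ is $\kappa Q_\epsilon$ in high dimension, but only $Q_\epsilon$ in dimension $d\le p+1$, up to logarithms. For finite variance this covers $d\le3$.

The two rates come from very different algorithms. Clipped gradient descent pays the factor $\kappa$, and with high probability it never exceeds the initial gap bound. The low-dimensional method, at gap $\Delta$, integrates gradients across a cube of side $\Theta(\sqrt{\Delta/\mu})$. On that cube the gap may be of order $\kappa\Delta$.

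Such queries raise two difficulties. The noise often grows with the loss (Khaled and Richtárik, 2020), so a given $\sigma$ is valid only on a sublevel set. Moreover, a query at a bad point can itself be harmful, as when a poor controller is run on a physical system. Either way the algorithm works under a *ceiling* on the objective. This leads to the question:

> *How high must an algorithm climb to remove the condition number from the noise term, and what does a lower ceiling cost?*

### 1.1 Our Contributions

Let the ceiling be $f-f^\star\le\Gamma$, and put $H=\Gamma/\epsilon$. Our lower bounds let the algorithm query anywhere and only drop the moment guarantee above the ceiling. Our algorithm, with high probability, never queries above it. Each result therefore holds under both interpretations.

- **The exact noise term in the plane.** Up to logarithms it is $Q_\epsilon[1+(\kappa/H^{2p+1})^{1/(2p+2)}]$, for every ceiling and every tail index (Theorems 3.1 and 4.2). For finite variance and constant $H$, this is $\kappa^{1/6}\sigma^2/(\mu\epsilon)$.
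- **The full climb is necessary from dimension three.** For $d\ge3$ the noise term exceeds $Q_\epsilon$ by a power of $\kappa/H$ (Theorem 3.2). The hard objectives are globally smooth and globally PL.
- **A method that stays below the ceiling.** It maps part of the sublevel set and searches the map with graph separators. Together with the lower bounds, it determines the critical ceiling in every dimension $d\le p+1$ (Corollary 5.1).

| Regime | Lower bound | High-prob. upper bound | Critical $H$ |
|---|---|---|---|
| $d=1$ | $1$ (known) | $1$ | $1$ |
| $d=2$ | $1+(\kappa/H^{2p+1})^{1/(2p+2)}$ | the same | $\kappa^{1/(2p+1)}$ |
| $3\le d\le p+1$ | $1+(\kappa/H)^{1/(4p+11)}$ | $1+(\kappa/H)^{1/2}$ | $\kappa$ |

*Table 1: The factor multiplying $Q_\epsilon$, up to logarithms. In the last row the critical ceiling is matched, but the exponent below it is not.*

**Comparison with Ou and Wang (2026).** Their model is the case $\Gamma=\infty$. Under a ceiling comparable to the initial gap, their results place the factor in Table 1 between $1$ and $\kappa$, and we know of no sharper earlier bounds in these dimensions. We use their stratified line integrals and their dyadic sharing of estimates on a cut. The planar separators, the cost analysis of the exploration, and the two hard families are what this problem additionally requires.

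### 1.2 Related Work

**PL condition.** Yue et al. (2023) proved the tight deterministic lower bound in high dimension. Masiha et al. (2026) impose gradient domination on a sublevel set and prove high-dimensional lower bounds. Here the geometry stays global, and it is the oracle that is localized.

**Low-dimensional search.** Trapping is due to Bubeck and Mikulincer (2020). Our blocked vertices are a graph-metric version of the unreachable points of Hollender and Zampetakis (2023). Zhou, Sugiyama and Suzuki (2026) give gradient-only trapping methods for stationarity. Ou, Paudice and Wang (2026) explore components of low grid points using exact values. Local search by separators goes back to Llewellyn et al. (1989), and separators made of shortest paths to Lipton and Tarjan (1979) and Thorup (2004).

**Lower bounds.** Hidden descending paths originate with Aldous (1983) and Vavasis (1993). Recent versions show that gradient descent has the optimal exponent for stationarity in constant dimension (Ou, Paudice and Wang, 2026; Zhou, Liu and Suzuki, 2026). Those results concern exact oracles and do not bound the noise term. We borrow the idea of a trench that descends against a background slope. We also use the Bernoulli thinning of Arjevani et al. (2023).

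**Safe optimization.** Restricting all queries to an unknown safe set is standard in Bayesian and black-box optimization (Sui et al., 2015; Usmanova et al., 2019). Our results measure the cost of this restriction when the safe set is a sublevel set of a PL objective.

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $t_\pm=\max\{\pm t,0\}$. Unnamed constants depend only on $d$ and $\alpha$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms of $\kappa$, $\Delta_0/\epsilon$ and $1/\delta$.

**Problem setup.** The class $\mathcal F_d(L,\mu,\Delta_0)$ consists of the globally $L$-smooth, globally $\mu$-PL functions on $\mathbb R^d$ with $f(0)-f^\star\le\Delta_0$. We assume $\kappa\ge1$ and $\Gamma\ge2\Delta_0$, and set $\Omega_\Gamma=\{f-f^\star\le\Gamma\}$. The algorithm knows $\Gamma$ but not $\Omega_\Gamma$, and it receives no function values.

**Definition 2.1 (Oracle with ceiling $\Gamma$).** Given the past, the answer $G_t$ to the query $x_t$ always has mean $\nabla f(x_t)$. Whenever $x_t\in\Omega_\Gamma$, it also satisfies $\mathbb E_t\|G_t-\nabla f(x_t)\|^\alpha\le\sigma^\alpha$.

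**Performance criteria.** Let $\mathsf T^{(d)}_{\epsilon,\delta}(\Gamma)$ be the least budget with which an adaptive randomized algorithm returns an $\epsilon$-suboptimal point with probability $1-\delta$, for every $f\in\mathcal F_d(L,\mu,\Delta_0)$ and every oracle with ceiling $\Gamma$. The *safe* complexity $\mathsf S^{(d)}_{\epsilon,\delta}(\Gamma)$ is defined with oracles of ceiling $\infty$, but success also requires that every query lie in $\Omega_\Gamma$. Then
$$\mathsf T^{(d)}_{\epsilon,\delta}(\infty)\le\mathsf T^{(d)}_{\epsilon,\delta}(\Gamma)\le\mathsf S^{(d)}_{\epsilon,\delta}(\Gamma).\tag{1}$$
For the second inequality, make the oracle exact outside $\Omega_\Gamma$. This does not affect a run that stays inside.

We use one lower bound from Ou and Wang (2026, Appendix D). If $\kappa\ge6$ and $\epsilon\le c_0\Delta_0$ for a small constant $c_0$, then
$$\mathsf T^{(d)}_{\epsilon,1/4}(\infty)=\Omega(Q_\epsilon).\tag{2}$$
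We take $c_0\le1/5$.

## 3 Lower Bounds under a Ceiling

**Theorem 3.1.** *Let $d\ge2$, $1<\alpha\le2$, $\kappa\ge6$ and $\epsilon\le c_0\Delta_0$. Then*
$$\mathsf T^{(d)}_{\epsilon,1/4}(\Gamma)=\Omega\Big(Q_\epsilon\Big[1+\Big(\frac{\kappa}{H^{2p+1}}\Big)^{1/(2p+2)}\Big]\Big).$$

**Hard Instance: Idea.** Rescale so that $\epsilon$ and $\mu$ are of order one. A valley passes through $m$ combs of length $\ell\asymp1/m$. Each comb has about $J\asymp\ell\sqrt{\kappa/H}$ channels, separated by walls that exceed the ceiling. One channel stays low, and the others climb to the ceiling with slope $H/\ell$. The walls prevent comparisons between channels, so each must be tested separately, at cost $Q_\epsilon(\ell/H)^p$. Choosing $J\asymp(H/\ell)^p$ makes each comb cost $Q_\epsilon$. The minimizer lies in a random comb. Everything beyond it is above the ceiling, where the oracle imitates a continuing valley and defeats binary search. The proof is in Appendix A.2.

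**Theorem 3.2.** *Under the same assumptions, for $d\ge3$,*
$$\mathsf T^{(d)}_{\epsilon,1/4}(\Gamma)=\Omega\Big(Q_\epsilon\Big[1+\Big(\frac{\kappa}{H}\Big)^{1/(4p+11)}\Big]\Big).$$

**Hard Instance: Idea.** Ramps to a high ceiling are easy to detect, so now all walls are public and only a trench of constant depth is hidden. Regard the first coordinate as time. Each planar cross-section contains $J$ fixed walled *rooms* and $J^2$ moving walled *ferries*. In each round the trench boards a random ferry in its room and is carried to another room. Routing the ferries past one another uses the third dimension. The steep sides of the trench always lie inside walls, above the ceiling. Each boarding therefore costs $Q_\epsilon$ to detect, and there are too many rooms to skip ahead. The proof is in Appendix A.3.

## 4 High-Probability Upper Bound

The method runs in stages, each of which halves a bound $\Delta$ on the gap. Within a stage we work with $F(u)=(f(u\sqrt{\Delta/\mu})-f^\star)/\Delta$. This function is $\kappa$-smooth, satisfies $\|\nabla F\|^2\ge2F$, and has noise level $Q_\Delta^{1/p}$. Set
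$$\bar H=\min\Big\{\frac\Gamma\Delta,2\kappa\Big\},\quad w=\frac{\sqrt{\bar H/\kappa}}{100d},\quad \eta=\frac1{100d\kappa},\quad r=\begin{cases}1,&d=1,\\ \min\{1,(w\bar H^p)^{1/(p+1)}\},&d=2,\\ w,&d\ge3.\end{cases}\tag{3}$$
Then $\bar H\ge2$ and $\eta\le w\le r\le1$.

### 4.1 Safe Exploration

**Definition 4.1 (Chart).** Let $F(x)\le1$. A *chart at $x$* is a connected subgraph $\mathcal G\ni x$ of the lattice $x+\eta\mathbb Z^d$, with path-length metric $\operatorname{dist}$, such that:

1. all its edges lie in $\{F\le\bar H\}$;
2. its diameter is at most $4dr$;
3. it contains all $2d$ lattice edges at each vertex $z$ with $F(z)\le F(x)$ and $\operatorname{dist}(x,z)<r$.

For $d\ge3$ we take the lattice cube centered at $x$ with half-side $\eta\lceil r/\eta\rceil$. For $d\le2$ we explore the *sites* $x+w\mathbb Z^d$. Two sites are neighbors if their $\ell_\infty$-distance is $w$. The *tile* of a site is the closed cube of side $w$ centered at it.

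**Algorithm 1: Safe Exploration ($d\le2$).**

1. Accept $x$, at depth $0$. Put $K=\lceil2r/w\rceil+1$.
2. For $t=1,\dots,K$, consider each new neighbor $v$ of an accepted site of depth $t-1$. Attach $v$ to one such site, at depth $t$. Estimate $F(v)-F(x)$ to within $\bar H/20$ along the resulting tree, sharing estimates as in Lemma B.2. Accept $v$ if the estimate is at most $\bar H/5$.
3. Form the graph of $\eta$-lattice edges contained in the union of accepted tiles. Return its ball of radius $r+\eta$ around $x$.

### 4.2 Separator Search

A *flat* is a shortest path of $\mathcal G$ if $d\le2$, and a coordinate slice of the cube if $d\ge3$. Put $\Lambda=\lceil\log_2|\mathcal G|\rceil+2$ and $\vartheta=1/(144d\Lambda^2)$. A *profile* of a flat $P$ from a vertex $z$ is a function $\widehat D$ with
$$|\widehat D(y)-(F(y)-F(z))|\le\vartheta\operatorname{dist}(z,y)\qquad(y\in P\cup\{z\}).\tag{4}$$

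**Algorithm 2: Separator Search.** Start with pivot $z=x$, slope $c=1/(8d)$, and candidate set $\mathcal C$ equal to all vertices. Repeat the following round.

1. Choose at most three flats whose deletion from $\mathcal G$ leaves no component with more than half of $\mathcal C$.
2. For each chosen flat $P$:
   - (a) Compute a profile of $P$ from $z$. Move $z$ to a minimizer of $\widehat D(y)+(c+\vartheta)\operatorname{dist}(z,y)$ over $(P\cap\mathcal C)\cup\{z\}$, and then add $6\vartheta$ to $c$. Repeat until $z$ does not move.
   - (b) If $\operatorname{dist}(x,z)\ge r$, return $(z,\text{continue})$.
   - (c) Estimate the increments of $F$ along the $2d$ edges at $z$ to within $\eta/(8d)$. If some estimate is at most $-3\eta/(8d)$, move along that edge. Otherwise return $(z,\text{done})$.
3. Intersect $\mathcal C$ with the component of $z$ left by deleting the flats.

A stage builds a chart, searches it, and restarts from the returned point until the answer is "done".

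### 4.3 Convergence Result

**Theorem 4.2.** *Let $1<\alpha\le2$, $1\le d\le p+1$, $0<\epsilon<\Delta_0$ and $0<\delta<1/2$. Then*
$$\mathsf S^{(d)}_{\epsilon,\delta}(\Gamma)=\widetilde O\big(\kappa^{e_d}+M_d\,Q_\epsilon\big),$$
*where*
$$M_1=1,\qquad M_2=1+\Big(\frac\kappa{H^{2p+1}}\Big)^{1/(2p+2)},\qquad M_d=1+\sqrt{\kappa/H}\quad(d\ge3).$$
*Here $e_1=1$ and $e_d=d-1$ for $d\ge3$. In the plane, $e_2=1$ if $\alpha\ge3/2$, and $e_2=7/6$ otherwise.*

**Upper Bound: Idea.** Exploration needs only the coarse accuracy $\bar H$. A planar search tree of radius $r$ has $O(r/w)$ disjoint long branches, each costing $Q_\Delta(r/\bar H)^p$, and (3) keeps the total at $\widetilde O(Q_\Delta)$. The search needs much finer accuracy, but only on logarithmically many shortest paths, so it costs the same. Each chart lowers $F$ by $\Omega(r)$. The multiplier is therefore $1/r$. The proof is in Appendix B.

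## 5 The Critical Ceiling

Put $H_1=1$, $H_2=\kappa^{1/(2p+1)}$, and $H_d=\kappa$ for $d\ge3$. The three theorems, with (1) and (2), give the following.

**Corollary 5.1.** *Let $d\le p+1$, $\kappa\ge6$, $\epsilon\le c_0\Delta_0$, $\delta\le1/4$ and $Q_\epsilon\ge\kappa^{e_d}$. Both $\mathsf T^{(d)}_{\epsilon,\delta}(\Gamma)$ and $\mathsf S^{(d)}_{\epsilon,\delta}(\Gamma)$ are $\widetilde\Theta(Q_\epsilon)$ when $H\ge H_d$. When $H<H_d$, both are $\Omega(Q_\epsilon(H_d/H)^{1/(4p+11)})$. For $d=2$, both are $\widetilde\Theta(M_2Q_\epsilon)$ for every ceiling.*

For finite variance, the critical ceilings in dimensions one, two and three are thus $\epsilon$, $\kappa^{1/5}\epsilon$ and $\kappa\epsilon$, up to logarithms.

## 6 Conclusion and Future Directions

Beyond dimension one, a $\kappa$-free noise term depends on reliable gradients well above the target level. Planar separators reduce the required height to $\kappa^{1/(2p+1)}\epsilon$, and no polynomial reduction is possible in three dimensions.

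We have not determined the exponent below the critical ceiling for $d\ge3$, and we do not claim that the noiseless terms $\kappa^{e_d}$ are optimal. It would also be interesting to replace the ceiling by cumulative regret, which charges each query its own gap.

---

# APPENDIX

## A Proofs for Section 3

### A.1 Scaling and a masking oracle

Assume $\sigma>0$. It suffices to treat $d=2$ and $d=3$, since the objective can be made independent of further coordinates.

Let $S(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le S'\le3/2$, and
$$S\le\min\{S',S'^2\}\ \text{ on }(-\infty,\tfrac34],\qquad 1-S\le\min\{S',S'^2\}\ \text{ on }[\tfrac14,\infty).\tag{5}$$
Given a width $w<1$, let $h$ be the even function with $h(0)=0$ and $h'(u)=\min\{u/w,1,(2-u)_+\}$ for $u\ge0$. It satisfies $0\le h\le3/2$.

Put $A=4H$. We construct functions $F$ with gap at most $5$ at a fixed starting point $\xi_0$, and with
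$$\|\nabla F\|^2\ge c_1(F-F^\star),\qquad\operatorname{Lip}(\nabla F)\le CA/w^2,\tag{6}$$
for absolute constants $c_1,C$. The function $f(\xi)=\epsilon F(\xi_0+\xi\sqrt{2\mu/(c_1\epsilon)})$ then belongs to $\mathcal F_d(L,\mu,\Delta_0)$ provided that
$$A/w^2\le c\kappa.\tag{7}$$
In the units of $F$, the accuracy is $1$, the ceiling is $H$, and the noise level $\bar\sigma$ satisfies $\bar\sigma^p\asymp Q_\epsilon$.

**Lemma A.1.** *Let $g_0,v_1,v_2,\dots$ be finitely many measurable vector fields, with at most two of the $v_k$ nonzero at any point. Suppose that $e:=\nabla F-g_0-\sum_kv_k$ vanishes on $\{F-F^\star\le H\}$. Put $\pi_k=\min\{1,(4\|v_k\|/\bar\sigma)^p\}$ and fix $\pi_0\in(0,1]$. With fresh independent $\beta_k\sim\operatorname{Bernoulli}(\pi_k)$ at each call,*
$$G=g_0+\sum_{k:\,v_k\ne0}\frac{\beta_k}{\pi_k}v_k+\frac{\beta_0}{\pi_0}e$$
*is an oracle with ceiling $H$ and noise level $\bar\sigma$.*

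*Proof.* Unbiasedness is immediate. If $0<\pi_k<1$, then
$$\mathbb E|\beta_k/\pi_k-1|^\alpha\|v_k\|^\alpha\le2\pi_k^{1-\alpha}\|v_k\|^\alpha=2(\bar\sigma/4)^\alpha\le(\bar\sigma/2)^\alpha.$$
Below the ceiling the noise is a sum of at most two such terms. Apply Minkowski's inequality. ∎

For a budget $T$, take $\pi_0=1/(100(T+1))$. With probability at least $0.99$, the run equals the *ideal run*, in which the last term of $G$ is omitted. The ideal run depends on $F$ only through $g_0$ and the $v_k$.

We couple runs by using one seed for the algorithm and one uniform coin for each call and each index $k$. We say that $v_k$ *fires* at a call if its coin is below $\pi_k$ at the queried point. This makes sense even in a run whose answers omit $v_k$.

### A.2 The planar comb

Fix an integer $m\ge1$, and set
$$\ell=\frac1{8m},\qquad J=\lceil(A/\ell)^p\rceil,\qquad w=\frac{\ell}{100J},\qquad y_j=10wj\quad(1\le j\le2J).$$
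Then $Aw\le\ell$ and $0<y_j\le\ell/5$. The transverse profiles are
$$b(u)=S\Big(\frac{|u|-w}{4w}\Big),\quad\bar b(y)=\min_jb(y-y_j),\quad\chi(u)=S\Big(\frac{|u|}w-3\Big),\quad\hat h(u)=h((|u|-w)_+).$$
For $0\le t\le4\ell$, the longitudinal profiles are
$$\rho(t)=\frac A\ell\int_0^tS\Big(\frac{s-\ell}w\Big)S\Big(\frac{4\ell-s}w\Big)ds,\quad a_1(t)=S\Big(\frac{t-\ell-w}w\Big),\quad a_2(t)=S\Big(\frac{t-3\ell}w\Big).$$
Writing $u=y-y_j$, define a barrier and a guiding slope:
$$B_j=\rho(t)\chi(u)+Aa_1(t)\bar b(y)+Aa_2(t)\big[b(u)-\bar b(y)+\hat h(u)\big],$$
$$N_j=h(y)+S(t/\ell)\big[h(u)-h(y)\big].$$
The three terms of $B_j$ are nonnegative and nondecreasing in $t$. Also $\rho\le3A$ and $B_j\le6A$.

For $1\le i\le m$, *block* $i$ is the strip $-4\ell\le x-x_i<4\ell$, where $x_i=(8i-4)\ell$. An instance is specified by a last block $I\le m$ and channels $j_1,\dots,j_{I-1}\le J<j_I$. In block $i$ use $t=4\ell-|x-x_i|$ and $j=j_i$. For $x\le0$ use $t=0$, and for $x\ge x_I$ use instead $t=4\ell$ and $j=j_I$. Define
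$$F(x,y)=E(x)+q(y)+N_j+B_j,\qquad q(y)=Aw^{-2}(|y|-\ell)_+^2,$$
$$E(x)=x_-^2-x-2S\Big(\frac{x-x_I}w\Big)+Aw^{-2}(x-x_I-w)_+^2+\text{const},$$
with the constant chosen so that $\min E=0$. Then $F^\star=0$ and $F(0,0)\le4$. Moreover $E\ge2$ for $x\le x_I$, and $E\ge A$ for $x\ge x_I+\ell$.

**Lemma A.2.** *The function $F$ satisfies (6).*

*Proof.* The $t$-derivatives of $N_j$ and $B_j$ vanish at $t=0$ and $t=4\ell$, and the values at $t=0$ do not depend on $j$. The intervals on which $b(\cdot-y_j)<1$ are disjoint. Hence $F$ is $C^1$. The product rule bounds its piecewise second derivatives by $CA/w^2$.

Where $q>0$, every term is nondecreasing in $|y|$, so $q\le q'^2\le\|\nabla F\|^2$. For $x\le x_I$ we have $E+N_j\le6+x_-+x_-^2$. In this range it therefore suffices to prove $1+x_-+B_j\le C\|\nabla F\|$.

*Case 1: $t\le\ell$ or $|u|\le w$.* Here $B_j=\partial_xB_j=0$ and $|\partial_xN_j|\le3y_j/(2\ell)\le1/2$. Thus $\partial_xF\le-1/2-2x_-$.

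*Case 2: $\ell+w\le t\le4\ell-w$ and $|u|\ge4w$.* Here $\partial_tB_j\ge A/\ell\ge8A$, so $|\partial_xF|\ge8A-1\ge1+B_j$.

*Case 3: all other points.* Now $t>\ell$ and $|u|>w$, and either $\bar b(y)=b(u)$ or $a_1=a_2$. Hence $N_j=h(u)$ and $B_j=\rho\chi+Aa_1b+Aa_2\hat h$. All $y$-derivatives have the sign of $u$, which gives
$$|\partial_yF|\ge|h'(u)|+|q'|+Aa_1|b'|+Aa_2|\hat h'|.$$
We have $|h'(u)|=1$ if $|u|\le1$, and $|q'|\ge A$ otherwise. So $|\partial_yF|\ge1$. There are three possibilities for $B_j$.

- If $|u|\le4w$, then $\chi\le2b$, $\hat h\le b$ and $a_2\le a_1$, and $\rho\le2$ unless $a_1=1$. By (5), $B_j\le2+CAa_1b\le2+CAa_1|b'|$.
- If $t\le\ell+w$, then $B_j\le\rho\le1$.
- If $|u|\ge4w$ and $t\ge4\ell-w$, then $|q'|+Aa_2|\hat h'|\ge A\ge B_j/6$.

For $x\ge x_I$, the function separates as $E(x)+K(y)$. We have $E\le4E'^2$, because $E'\le-1$ up to $x_I+w$ and $E$ is a quadratic afterwards. Case 3 gives $K\le CK'^2$ for $|u|>w$, and $K=u^2/(2w)$ for $|u|\le w$. ∎

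We next define the fields for Lemma A.1. Their definition uses $t=4\ell-|x-x_i|$ in all $m$ blocks, and $t=0$ for $x\le0$.

Where $t\le3\ell$, let $g_0$ be the gradient of $x_-^2-x+q+h(y)+\rho+Aa_1\bar b$. On the rectangle $|x-x_i|<\ell$, $|y-y_j|<3w$, let $g_0$ be the gradient that $F$ has there when $i\le I$ and $j_i=j$. This depends only on $(i,j)$, since $j_i>J$ exactly when $i=I$. Put $g_0=0$ elsewhere. Thus $g_0$ is the same for all instances.

At points of block $i$ with $t\le3\ell$ and $B_j<A/2$, put
$$v_{i,j}=\nabla\big\{S(t/\ell)[h(u)-h(y)]-\rho(t)(1-\chi(u))\big\}.$$
Put $v_{i,j}=0$ elsewhere.

**Lemma A.3.** *For arbitrary dummy indices $j_{I+1},\dots,j_m$, we have $\nabla F=g_0+\sum_{i\le m}v_{i,j_i}$ on $\{F\le H\}$. Moreover,*
$$\|v_{i,j}\|\le3+(4A/\ell)\,\mathbf 1\{|y-y_j|\le4w\}.$$

*Proof.* If $F\le H$, then $x<x_I+\ell$ and $B_j<A/2$. For $t\le3\ell$ we have $a_2=0$, and the identity holds by definition.

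For $t>3\ell$ we have $\rho\ge A$ and $a_1=1$. Hence $B_j\ge A$ when $|u|\ge4w$, and $B_j\ge Ab\ge A/2$ when $3w\le|u|\le4w$. The point therefore lies in the rectangle on which $g_0=\nabla F$.

For the bound, the first term in the braces has gradient norm at most $3$, and $\rho'\le A/\ell$. If $\chi'\ne0$, then $\bar b\ge1/2$, so $B_j<A/2$ forces $a_1<1$. In that case $\rho\le2Aw/\ell$ and $\rho|\chi'|\le3A/\ell$. ∎

*Proof of Theorem 3.1.* Let $j$ be uniform on $\{1,\dots,J\}$ or on $\{J+1,\dots,2J\}$. By Lemma A.3 and the choice of $J$, the field $v_{i,j}$ fires at any given point with probability at most $C_1/\bar\sigma^p$. Put $n=\bar\sigma^p/(20C_1)$, and suppose that $T\le mn/20$.

Let $\mathcal R$ be the ideal run in which $j_1,\dots,j_m$ are independent and uniform on $\{1,\dots,J\}$. Choose a block $i$ that receives at most $T/m$ queries of $\mathcal R$ in expectation. It receives more than $n$ with probability at most $1/20$.

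Let $\mathcal R^0$ be the run that omits the field of block $i$. Let $\mathcal R^1$ be the run that replaces $j_i$ by an independent uniform index $j'>J$. Then $\mathcal R^1$ is the ideal run of a random instance with $I=i$.

The run $\mathcal R^0$ is independent of $j_i$, of $j'$, and of the coins of block $i$. With probability at least $9/10$, neither $v_{i,j_i}$ nor $v_{i,j'}$ fires at any of its first $\lfloor n\rfloor$ queries to that block. Hence the three runs coincide with probability at least $17/20$.

An output with $F\le1$ has $x>x_I$ and $|y-y_{j'}|<3w$. The output of $\mathcal R^0$ has this property with probability at most $1/J$. The success probability is therefore at most $0.01+3/20+1/J<1/2$, on average and hence on some fixed instance and oracle.

This proves the bound $\Omega(mQ_\epsilon)$. Since $A/w^2\le CH^{2p+1}m^{2p+2}$, condition (7) allows $m=\lfloor c(\kappa/H^{2p+1})^{1/(2p+2)}\rfloor$. If this integer is zero, use (2). ∎

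### A.3 Rooms and ferries

The coordinates are now $(x,y,z)$, and we treat $x$ as time. Fix $m\ge1$. Let $s$ be the least positive integer for which
$$J:=2^s\ge m^2\lambda^{-p},\qquad\text{where }\lambda:=\frac1{6m(3s+8)}.$$
Put $w=\lambda/(10^4J^2)$ and $R=20w(J+1)$. Then $s=O(\log2m)$, $JR\le\lambda/250$, and $w^{-2}\le Cm^{4p+11}$.

**Public walls.** A *plate* with center $(Y,Z)$ and half-length $l$ is the function
$$S\Big(\frac{l-|y-Y|}w-1\Big)\,S\Big(1-\frac{|z-Z|}{4w}\Big).$$
There are fixed plates of half-length $4\lambda$ centered at $(0,iR)$, for $0\le i\le J$. *Room* $i$, for $0\le i<J$, lies between plates $i$ and $i+1$.

A *ferry* at $(Y,Z)$ consists of two plates of half-length $2\lambda$ centered at $(Y,Z\pm5w)$. Initially there is one ferry at $Y=-7\lambda$ in each *slot* $Z_{ij}=iR+20w(j+1)$, for $0\le i,j<J$.

Divide $0\le x\le4$ into $2m$ rounds, each of $3s+8$ moves of duration $12\lambda$. Each move interpolates positions with the profile $S$. Speeds are then at most $1$, and accelerations are at most $C/\lambda$. A switch $\nu(x)\in[0,1]$ is interpolated in the same way. A round has three parts.

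- *Loading* (3 moves). Turn $\nu$ on, slide all ferries to $Y=0$, and turn $\nu$ off.
- *Transport* ($3s+2$ moves). Slide all ferries to $Y=-7\lambda$, send the ferry in each slot $(i,j)$ to slot $(j,i)$, and slide them back to $Y=0$.
- *Unloading* (3 moves). Turn $\nu$ on, slide all ferries to $Y=-7\lambda$, and turn $\nu$ off.

The transposition is the $s$-th power of the shuffle that moves the leading bit of the $2s$-bit number $iJ+j$ to the end. This shuffle preserves order within the lower half of the slots and within the upper half. It takes three moves: shift the upper half to $Y=-12\lambda$, move all ferries to their new heights, and shift that half back.

Throughout, the boxes $|y-Y|\le2\lambda$, $|z-Z|\le9w$ of the ferries avoid one another and the fixed plates. Let $U(x,y,z)\in[0,1]$ be the sum of all plates.

**Hidden trench.** Let $i_0=0$, and let $i_1,\dots,i_{2m}$ be independent uniform rooms. The *active* ferry of round $k$ is the one that starts in slot $(i_{k-1},i_k)$. Write $(Y,Z)$ for its position and $\tau=Y+2\lambda$ for its right end.

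Between the two plates of room $i$, let $\chi_i(z)=S(\mathfrak d/w-1)$, where $\mathfrak d$ is the vertical distance to the nearer plate center. Let $\chi_i=0$ at other heights. Define $\chi^{\rm f}$ in the same way from the plates of the active ferry. Put
$$\psi(y)=(1-y^2/\lambda^2)_+^2,\qquad\omega=1-\frac{y^2}{\lambda^2}-\frac3\lambda h((\tau-y)_+),\qquad\tilde\psi=\omega_+^2\le\psi.$$
During loading (with $i=i_{k-1}$) and unloading (with $i=i_k$), set
$$\theta=\chi_i\tilde\psi+\chi^{\rm f}(\psi-\tilde\psi),\qquad\Phi=\nu\,S(2-|y|/\lambda)\,\chi_i\,\big(R-h(z-Z)\big).\tag{8}$$
During transport, set $\theta=\chi^{\rm f}\psi(y-Y)$ and $\Phi=0$.

These definitions agree at the junctions, because $\tilde\psi=\psi$ when $Y=-7\lambda$ and $\tilde\psi=0$ when $Y=0$. Also $0\le\theta\le1$ and $0\le\Phi\le R$. Freeze $U$, $\theta$ and $\Phi$ for $x\le0$ and for $x\ge4$.

**The objective.** Let $\bar x=\int_0^x(1-\operatorname{dist}(t,[-3,5]))_+dt$, so that $\bar x=x$ on $[-3,5]$. Let $\varrho$ be the distance from $(y,z)$ to $(0,R/2)$. Define
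$$D=8+2\bar x\in[1,19],\qquad\gamma=(2+\bar x)_+^2,\qquad W=A\gamma U,\qquad q=(\varrho-\tfrac12)_+^2,$$
$$\phi(x)=x-D+A(x-4)_+^2+(x+2)_-^2,$$
$$F=\phi+D(1-\theta)+W-\Phi+q+\tfrac1{10}S(-x)h(\varrho).\tag{9}$$
We have $\phi'\le-1$ for $x\le4$, and $\phi=-8-x$ on $[-2,4]$. On $[4,\infty)$, $\phi$ is $2A$-strongly convex with minimum $\phi^\star=-12-1/(4A)$. The starting point is $\xi_0=(0,0,R/2)$, where $F=-8$.

**Lemma A.4.** *The function (9) satisfies (6), and $F^\star=\phi^\star$.*

*Proof.* Velocities vanish between moves, so $F$ is $C^1$. The product rule bounds its piecewise second derivatives by $CA/w^2$. Where $q>0$ we have $U=\theta=\Phi=0$, so $q\le\|\nabla F\|^2$ everywhere. We first show that
$$1+W+(x+2)_-\le C\|\nabla F\|\qquad(x\le4).\tag{10}$$

Call a point *sliding* if it belongs to the middle move of a loading or unloading, with $|y|\le\lambda$ and $z\in\operatorname{supp}\chi_i$. Call it *rigid* otherwise. At a rigid point there is a vector $e$ with $\partial_eU=\partial_e\theta=0$. It is the space-time velocity $(1,Y',Z')$ of the ferry whose box contains the point, or $(1,0,0)$ if there is none.

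*Step 1: rigid points inside the trench.* Suppose that $\theta>1/4$. Then $\theta$ is the product of a translate of $\psi$ and one cutoff $\chi$, and both factors exceed $1/4$. The only plates present are those that define $\chi$. Their horizontal factors equal $1$, and $\mathfrak d\ge w$. In each of the variables $y$ and $z$, the derivatives of all terms of (9) share a sign.

When $\psi>1/4$, we have $1-\psi\le2y^2/\lambda^2$ and $|\psi'|\ge2|y|/\lambda^2$. Combining this with (5), applied to $\chi$ and to the plates, gives
$$W+1-\theta\le C\|\nabla F\|,\qquad\text{and}\qquad W+1-\theta\le C\|\nabla F\|^2\ \text{ if }x\ge-1.\tag{11}$$

*Step 2: rigid points with $x\le4$.* For $-2\le x\le4$,
$$\big|\partial_eF-(1-2\theta+A\gamma'U)\big|\le\tfrac14.$$
The error comes from $\Phi$ or from the last term of (9). We have $\gamma'\ge\gamma/4$ for $x\le5$, and $\gamma'\le2\gamma$ for $x\ge-1$.

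If $\theta\le1/4$, then $\partial_eF\ge(1+W)/4$. If $\theta>1/4$ and $x\ge-1$, then $\partial_eF\le-3/4+2(1-\theta)+2W$, and (11) gives (10).

The remaining points have $x\le-2$, or have $x\le-1$ and $\theta>1/4$. At such points all terms are nondecreasing in $|y|$ and in $|z-R/2|$. Also $W\le C\|\nabla F\|$, by (11) or because $W=0$. If $\varrho\ge w$, the last two terms of (9) give $\|\nabla F\|\ge1/10$. If $\varrho\le w$, then $U=0$ and $\theta\ge0.99$, so $\partial_xF\le-0.9$. Finally, $\partial_xF\le1-2(x+2)_-$ for $x\le-2$.

*Step 3: sliding points.* Here $\Phi=\chi_i(R-h(\zeta))$, where $\zeta=z-Z$. There are three cases.

(i) Suppose that $|\zeta|\le w$. Then $W=0$ and $\theta=\psi(y)$, so $\partial_xF=1-2\psi$ and $\partial_yF=-D\psi'$. One of these has magnitude at least $1/4$.

(ii) Suppose that $|\zeta|>w$ and that at least one of the following holds: $|\zeta|\le4w$; $y\ge\tau-w$; or $z$ is within $4w$ of the height of a fixed plate. The $z$-derivatives of $W$, $-\theta$ and $-\Phi$ then all have the sign of $\zeta$. Hence $|\partial_zF|\ge|\partial_zW|+\chi_i$. Any plate present is at vertical distance at least $w$, so $W\le|\partial_zW|$ by (5). If $\chi_i<1$, then $W\ge1$. This gives (10).

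(iii) Otherwise $\theta=\omega_+^2$, $y<\tau-w$, and only ferry plates are present. Their left tapers lie in $y<-\lambda$, so $\partial_yW\le0$. Since $\partial_y\omega=3/\lambda-2y/\lambda^2\ge1/\lambda$, we obtain $|\partial_yF|\ge2D\omega_+/\lambda$. For $e=(1,Y',0)$ we have $\partial_eU=\partial_e\Phi=0$ and $|\partial_e\omega|\le2/\lambda$. Therefore
$$\partial_eF\ge1+\frac W4-2\omega_+^2-\frac{4D\omega_+}\lambda\ge1+\frac W4-3|\partial_yF|.$$

This completes the proof of (10). It follows that $F-\phi^\star+1\le C\|\nabla F\|^2$ for $x\le4$.

*Step 4: $x\ge4$.* Here $F=\phi+D(1-\theta)+W+q$ and $\partial_xF=\phi'+D'(1-\theta)+A\gamma'U$.

- If $x\ge5$, then $\partial_xF\ge A(x-4)$, while $F-\phi^\star\le CA(x-4)^2+q$.
- If $x\le5$ and $\theta\le1/4$, then $\partial_xF\ge1/2+2A(x-4)+W/4$.
- If $x\le5$ and $\theta>1/4$, the first bound in (11) gives $|\phi'|\le C\|\nabla F\|$. Now use $\phi-\phi^\star\le\phi'^2$ and the second bound in (11).

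In each case $F-\phi^\star\le C\|\nabla F\|^2$. The function $F$ is coercive and has no critical point with $x\le4$. Its minimum over $x\ge4$ is $\phi^\star$, so $F^\star=\phi^\star$. ∎

For $x>0$ we have $F-F^\star\ge4AU-R$. In this range the sublevel set therefore lies in the public set $\mathcal L=\{U<1/2\}$.

We split the hidden term $D\theta+\Phi$ into pieces. During the loading of round $k$, assign $D\chi_i\tilde\psi$ to index $k-1$. Assign everything else in round $k$ to index $k$, and assign the range $x>4$ to index $2m$. For $k\ge1$, let $v_k$ be minus the gradient of the piece with index $k$, computed within each move and multiplied by $\mathbf 1_{\mathcal L}$.

Let $g_0$ be the gradient of everything that is not assigned an index $k\ge1$. It does not depend on the random rooms. The hypotheses of Lemma A.1 hold, and $v_k$ depends only on $(i_{k-1},i_k)$.

**Lemma A.5.** *At any given point, $v_k$ fires with probability at most $C_1/\bar\sigma^p$ conditionally on $i_{k-1}$. For $k\ge2$, it fires with unconditional probability at most $C_1/(m^2\bar\sigma^p)$.*

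*Proof.* A cutoff has nonzero derivative only where $w<\mathfrak d<2w$. There the vertical factor of the corresponding plate exceeds $1/2$, so on $\mathcal L$ its horizontal factor is less than $1$.

For a fixed plate, or for a ferry in transport, this puts the point outside the supports of $\theta$ and $\Phi$. For a ferry in (8), when $|y|\le\lambda$, it forces $y>\tau-2w$ and hence $\psi-\tilde\psi\le12w/\lambda$. Also $\psi$ and $\tilde\psi$ have gradients of norm $O(1/\lambda)$. Consequently, on $\mathcal L$, every piece of $D\theta$ has gradient $O(1/\lambda)$, and $\|\nabla\Phi\|\le2$.

At each time, the part of $v_k$ that comes from $D\theta$ is supported in the active ferry or in room $i_k$. Given $i_{k-1}$, a point lies in that set with probability at most $1/J$. Thus
$$\mathbb E[\|v_k\|^p\mid i_{k-1}]\le C(1+\lambda^{-p}/J)\le C'.$$
At each time, all of $v_k$ is supported in one of room $i_{k-1}$, the active ferry, or room $i_k$. For $k\ge2$ this gives $\mathbb E\|v_k\|^p\le C\lambda^{-p}/J\le C/m^2$. ∎

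*Proof of Theorem 3.2.* Put $n=\bar\sigma^p/(20C_1)$, and suppose that $T\le mn/2$. Let $\mathcal R_k$ be the ideal run that uses only $v_1,\dots,v_k$. It is independent of the later rooms and of the coins of later fields. Let $t_k$ be the first call of $\mathcal R_k$ at which $v_k$ fires, with $t_0=0$. For $0\le k<m$, define two events.

- A *jump at $k$* occurs if some $v_j$ with $j\ge k+2$ fires during $\mathcal R_k$. At each value of $x$ only two indices are possible, so Lemma A.5 bounds its probability by $2TC_1/(m^2\bar\sigma^p)\le1/(20m)$.
- Step $k$ is *fast* if $v_{k+1}$ fires at a call of $\mathcal R_k$ in $(t_k,t_k+n]$. This has probability at most $1/20$.

By Markov's inequality, with probability at least $17/20$ there is no jump and fewer than $m/2$ steps are fast. Work on this event.

Let $t_k'$ be the first call of the full ideal run at which a field of index at least $k$ fires, with $t_0'=0$. Suppose that $t_m'\le T$. For each $k<m$, the full run and $\mathcal R_k$ make the same queries through call $t_{k+1}'$. As there is no jump, $v_{k+1}$ is the only field of index greater than $k$ that fires at this call. Hence $t_k'=t_k$ for $k\le m$, and these times strictly increase. Each step that is not fast has $t_{k+1}-t_k>n$. This gives $t_m'>mn/2\ge T$, a contradiction.

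The ideal run therefore equals $\mathcal R_{m-1}$ on this event. By (9), an output with gap at most $1$ has $x>2$ and $\theta>0$. For $x>2$, the trench lies in a uniformly random room or ferry determined by $i_m,\dots,i_{2m}$. The output of $\mathcal R_{m-1}$ is independent of these indices, so it lies in the trench with probability at most $1/J$. The success probability is at most $0.01+3/20+1/J<1/2$.

This proves the bound $\Omega(mQ_\epsilon)$. Condition (7) allows $m=\lfloor c(\kappa/H)^{1/(4p+11)}\rfloor$. If this integer is zero, use (2). ∎

## B Proofs for Section 4

We use the normalization of Section 4 and the parameters (3), and write $Q=Q_\Delta=\bar\sigma^p$. Every estimate below is a sum of path estimates from Lemma B.1. Lemmas B.2–B.4 are stated on the event that these are all accurate.

### B.1 Path integrals and charts

The first lemma extends the line-integral estimator of Ou and Wang (2026) to polygonal paths.

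**Lemma B.1.** *Consider a path with $n$ straight edges, each of length at most $l$. The increment of $F$ along it can be estimated to within $u$, with conditional failure probability $\rho$, using*
$$C\Big[n+n\Big(\frac{\sqrt n\,\kappa l^2}u\Big)^{2/3}+Q\Big(\frac{nl}u\Big)^p\Big]\log\frac4\rho$$
*queries, all on the path.*

*Proof.* Cut each edge into $N$ equal pieces. Query a uniform point of each piece, take the inner product of the answer with the displacement of the piece, and sum.

The quadrature errors are independent, centered, and at most $\kappa l^2/N^2$ in magnitude. Their sum has variance at most $n\kappa^2l^4/N^3$.

The oracle errors are martingale differences. For these, $\mathbb E|\sum X_i|^\alpha\le2\sum\mathbb E|X_i|^\alpha$ (von Bahr and Esseen, 1965). Their sum thus has $\alpha$-moment at most $2(\bar\sigma nl)^\alpha(nN)^{1-\alpha}$.

If $nN$ is a large multiple of the bracket, Markov's inequality gives error at most $u$ with conditional probability $7/8$. Take the median of $O(\log(4/\rho))$ repetitions, and apply Azuma's inequality to the failure indicators. ∎

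**Lemma B.2.** *The graphs of Section 4.1 are charts. Algorithm 1 queries only in $\{F\le\bar H\}$ and costs $\widetilde O(K^{d+1/3}+Q)$.*

*Proof.* Since $\|\nabla F\|^2\le2\kappa F$, the function $\sqrt F$ is $\sqrt{\kappa/2}$-Lipschitz. Over a distance $4dw$ it changes by at most $0.03\sqrt{\bar H}$. Hence, for $\|a-b\|\le4dw$,
$$F(a)\le\tfrac34\bar H\ \Rightarrow\ F(b)\le\bar H,\qquad F(a)\le1\ \Rightarrow\ F(b)\le F(a)+\bar H/20.\tag{12}$$
The first implication shows that the cube is a chart when $d\ge3$.

Let $d\le2$. An accepted site has $F\le1+\bar H/4\le3\bar H/4$. By (12), its tile and the edges to its neighbors lie in $\{F\le\bar H\}$. This proves property 1 and the safety of the queries. Property 2 is immediate.

For property 3, mark a shortest path from $x$ to $z$ at spacing at most $w/2$, using at most $K-1$ steps. Consecutive marks lie in accepted tiles whose sites are equal or neighboring. The depth therefore rises by at most one per step, and $z$ lies in the tile of a site of depth less than $K$. All neighbors of that site were tested. They are within $4w$ of $z$, so by (12) they were accepted. These tiles cover the edges at $z$.

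It remains to describe how estimates are shared. For a site of depth $t$, call a dyadic interval $[j2^i,(j+1)2^i]$, with $i,j\ge0$, *eligible* if $(j+2)2^i\le t+1$. Every unit interval of $[0,t]$ is eligible, so the maximal eligible intervals partition $[0,t]$. Maximality forces $(j+4)2^i>t+1$, so there are at most two of each length.

Cut the tree path to the site at these depths. Estimate each segment to within $\bar H/(40(1+\log_2K))$, reusing earlier estimates of the same segment. The total error is at most $\bar H/20$.

A segment of $2^i$ edges is determined by its last site. The depth of that site is a multiple of $2^i$, and by eligibility the site begins a descending chain of $2^i$ tested sites. Chains belonging to different segments of this length are disjoint. Hence at most $(2K+1)^d2^{-i}$ such segments are ever estimated. Since $\kappa w^2\le\bar H$, Lemma B.1 bounds the total cost by
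$$\widetilde O\Big(\sum_{2^i\le K}\frac{K^d}{2^i}\Big[2^{4i/3}+Q\Big(\frac{2^iw}{\bar H}\Big)^p\Big]\Big)=\widetilde O\Big(K^{d+1/3}+Q\,\frac{r^{p+d-1}}{w^{d-1}\bar H^p}\Big).$$
By (3), the last fraction is at most one. ∎

### B.2 Profiles and separator search

Put $k=\max\{1,d-1\}$, so that $k\le p$.

**Lemma B.3.** *A profile (4) can be computed with $\widetilde O((r\kappa)^k+Q)$ queries, all on edges of $\mathcal G$.*

*Proof.* Let $z_0$ be a vertex of $P$ nearest to $z$. Estimate $F(z_0)-F(z)$ along a shortest path, to within $\frac\vartheta2\operatorname{dist}(z,z_0)$. Since $\kappa\eta\le1$, this costs $\widetilde O(r\kappa+Q)$.

Identify $P$ isometrically with a box in $(\eta\mathbb Z^k,\ell_1)$, placing $z_0$ at the origin. Let $y^{(i)}$ be the point obtained by rounding each coordinate of $y$ toward zero to a multiple of $2^i\eta$. It lies in the box and determines $y^{(i+1)}$.

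Fix a scale $j\ge1$, and consider the points with $\|y\|_\infty<2^j\eta$. For each $i<j$ there are $O(2^{k(j-i)})$ pairs $(y^{(i)},y^{(i+1)})$, each joined by at most $k2^i$ edges. Estimate each of these increments to within $\vartheta2^j\eta/(8j)$. Because $1\le k\le p$, the cost is
$$\widetilde O\Big(\sum_{i<j}2^{k(j-i)}\big[2^i+Q\,2^{p(i-j)}\big]\Big)=\widetilde O(2^{kj}+Q).$$
Only scales with $2^j=O(r\kappa)$ are needed.

For $y\ne z_0$, use the smallest scale that contains $y$. Then $2^j\eta\le2\operatorname{dist}(z_0,y)\le4\operatorname{dist}(z,y)$. Summing the $j$ increments gives $F(y)-F(z_0)$ to within $\frac\vartheta2\operatorname{dist}(z,y)$. ∎

**Lemma B.4.** *Algorithm 2 makes $\widetilde O((r\kappa)^k+Q)$ queries, all on edges of $\mathcal G$. The answer "continue" implies $F(z)\le F(x)-r/(8d)$. The answer "done" implies $F(z)\le1/2$.*

*Proof.* *Step 1: separators.* In a planar graph with nonnegative vertex weights and a rooted spanning tree, there are three root paths whose deletion leaves no component with more than half the weight (Thorup, 2004, building on Lipton and Tarjan, 1979). For $d\le2$, apply this to a shortest-path tree, with weight one on $\mathcal C$ and zero elsewhere. For $d\ge3$, take the slice through a median of the first coordinates of $\mathcal C$.

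*Step 2: the inner loop.* Consider an iteration of 2(a) that starts with slope $c$ and moves $z$ to $z'$, at distance $s$. Comparing $z'$ with $z$ gives
$$F(z')\le F(z)-c\operatorname{dist}(z,z').\tag{13}$$
Comparing $z'$ with any $y\in P\cap\mathcal C$ gives $F(z')+cs\le F(y)+(c+2\vartheta)\operatorname{dist}(z,y)$. By the triangle inequality,
$$F(y)\ge F(z')-(c+2\vartheta)\operatorname{dist}(z',y)-2\vartheta s.\tag{14}$$
The next move, of length $s'$, satisfies (13) with slope $c+6\vartheta$. Together with (14), this gives $s'\le s/2$. Nonzero moves have length between $\eta$ and $|\mathcal G|\eta$, so the loop has at most $\Lambda$ iterations.

During the first $\Lambda$ rounds we therefore have $c\le1/(8d)+18\Lambda^2\vartheta=1/(4d)$. A move in 2(c) lowers $F$ by at least $\eta/(4d)$, so it also satisfies (13). In particular $F(z)\le F(x)-\operatorname{dist}(x,z)/(8d)$ throughout. By property 3, the edges used in 2(c) belong to the chart.

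*Step 3: the invariant.* Call $y$ *blocked* if $F(y)>F(z)-c\operatorname{dist}(z,y)$. The pivot is not blocked, and a move satisfying (13) cannot go to a blocked vertex. A blocked vertex remains blocked when $c$ increases. By the triangle inequality, it also remains blocked after a move satisfying (13).

We claim that $z\in\mathcal C$ and that every vertex outside $\mathcal C$ adjacent to $\mathcal C$ is blocked. This holds initially. It persists through line 2, since 2(a) moves within $\mathcal C$ and 2(c) moves to an unblocked neighbor.

When loop 2(a) ends, (14) with $s=0$ shows that all of $P\cap\mathcal C$ except possibly $z$ is blocked. The move in 2(c) then blocks the old pivot as well. After line 2, every candidate on the chosen flats is thus blocked, and the pivot lies on none of them. Line 3 preserves the claim and at least halves $|\mathcal C|$. Since $z\in\mathcal C$, the algorithm returns within $\Lambda$ rounds. Lemmas B.1 and B.3 give the cost.

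*Step 4: the output.* The assertion about "continue" follows from Step 2. If the answer is "done", every edge increment at $z$ is at least $-\eta/(2d)$. Smoothness gives $|\partial_iF(z)|\le1/(2d)+\kappa\eta/2\le1/d$ for every $i$. Hence $F(z)\le\|\nabla F(z)\|^2/2\le1/2$. ∎

### B.3 Completion of the upper bound

*Proof of Theorem 4.2.* Run the stages $\Delta=\Delta_0,\Delta_0/2,\dots$ while $\Delta>\epsilon$. By Lemma B.4, a stage halves the gap bound after at most $8d/r+1$ charts.

As long as all estimates are accurate, the number of path estimates per stage is bounded by a polynomial in $\kappa$. Divide the failure probability $\delta$ equally among them, and stop if the resulting query budget is exceeded. With probability at least $1-\delta$, every estimate is accurate. Then all queries lie in $\Omega_\Gamma$, and the output is $\epsilon$-suboptimal.

The noise cost of a stage is $\widetilde O(Q_\Delta/r)$. Write $\Delta=t\epsilon$ with $t\ge1$. If $\bar H=2\kappa$, then $r=\Omega(1)$. Otherwise $\bar H=H/t$. In both cases (3) gives $1/r\le CtM_d$. Since $Q_\Delta=t^{-p/2}Q_\epsilon\le Q_\epsilon/t$, each stage contributes $\widetilde O(M_dQ_\epsilon)$.

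The remaining search cost of a stage is $\widetilde O((r\kappa)^k/r)=\widetilde O(\kappa^k)$. The remaining exploration cost is $\widetilde O(K^{d+1/3}/r)$, where $K\asymp r/w$.

For $d=1$, the exploration cost is $\widetilde O(\kappa^{2/3})$. For $d=2$ it is $\widetilde O(K^{4/3}/w)$, which is always $\widetilde O(w^{-7/3})=\widetilde O(\kappa^{7/6})$. If $\alpha\ge3/2$, then $p\le3$ and $K\le C(\bar H/w)^{3/4}$, so it is $\widetilde O(\bar H/w^2)=\widetilde O(\kappa)$.

Summing over the $\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages proves the theorem. ∎
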